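\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[body={15cm, 24cm}]{geometry}
\usepackage{mathrsfs,amssymb,longtable}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathscr P}
\newcommand{\HH}{\mathscr H}
\newcommand{\ZZ}{\mathscr Z}
\newcommand{\CC}{\mathcal C}
\newcommand{\LL}{\mathcal L}
\newcommand{\dd}{\mathsf d}
\newcommand{\mm}{\mathrm m}
\newcommand{\Vb}{\overline V}
\newcommand{\law}{\operatorname{law}}
\newcommand{\eps}{\varepsilon}

\title[Uniqueness for sparse mean-field control]{Uniqueness for the Hamilton-Jacobi-Bellman Equation of Sparse Mean-Field Control Problems with Unbounded Control Sets}
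\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study free-time optimal control of a continuity equation with control-affine velocity, under an instantaneous or a cumulative bound on the mean control effort. Cavagnari, Marigonda and Piccoli showed that, for a compact control set, the value function solves a Hamilton-Jacobi-Bellman equation provided that it is continuous. We allow every closed convex control set containing the origin. The optimal flux can then be singular and the Hamiltonian discontinuous. For Lipschitz dynamics, a continuous running cost with positive infimum and a continuous nonnegative exit cost, we prove that the value function is continuous and is the unique viscosity solution bounded from below. Continuity refers to narrow convergence with bounded moments, and solutions are defined through cylindrical test functions and the semicontinuous envelopes of the Hamiltonian. The drift may depend on the population if the control set is bounded or the control matrix is constant. For the same dynamics and a narrowly closed target, the relaxed minimum time function is the unique envelope solution.
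\end{abstract}

\maketitle

\section{Introduction}

A planner who steers a large population usually has limited resources, and must decide whether to spread them over everybody or to spend them on a few agents. For finite systems this is modelled by a bound on the sum of the norms of the individual controls, see \cite{CFPT}. In the mean-field description the population is a probability measure $\mu_t$ on $\R^d$ solving
\begin{equation}\label{eq:CE}
\partial_t\mu_t+\mathrm{div}\big((f_0(x,\mu_t)+A(x)u_t(x))\,\mu_t\big)=0,\qquad u_t(x)\in U,
\end{equation}
and the \emph{control sparsity} constraint is instantaneous or cumulative:
\begin{equation}\label{eq:sparse}
\int_{\R^d}|u_t|\,d\mu_t\le\alpha\ \text{ for a.e. }t,\qquad\text{or}\qquad\int_0^T\!\!\int_{\R^d}|u_t|\,d\mu_t\,dt\le\beta .
\end{equation}
\par\medskip
These two problems are studied by Cavagnari, Marigonda and Piccoli in \cite{CMP}, with $U$ compact, $A$ of constant rank and $f_0$ independent of $\mu$. Their main theorems, in Section 6 of that paper, say that the value function is a viscosity solution of a Hamilton-Jacobi-Bellman (HJB) equation, assuming that it is continuous. They give a necessary condition, and neither continuity nor uniqueness is proved.
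\par\medskip
Uniqueness is known for several other HJB equations on measures. Mayer and Bolza problems with compact velocity sets are treated in \cite{MQ,JMQ}, and second order equations in \cite{CGKPR}. In \cite{AK}, the Kruzhkov transform of the minimum time is characterized as an envelope solution, for a control which is common to all agents and ranges in a compact set. Bertucci and Lions \cite{BL} prove comparison on $\PP_r(\R^d)$, $1<r<\infty$, for convex Hamiltonians of the form $\int H(x,p(x))\,d\mu$. For mean-field singular control with a state-independent control matrix, Denkert and Horst \cite{DH} characterize the value function, assumed continuous, as a minimal supersolution.
\par\medskip
In this paper $U$ is any closed convex set containing the origin. In particular \eqref{eq:sparse} may be the only restriction on the control, as it is in \cite{CFPT}. For $U=\R^m$, a running cost $h$ and the instantaneous constraint, the Hamiltonian is
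\begin{equation}\label{eq:Hintro}
\HH(\mu,p)=h(\mu)+\int_{\R^d}\langle p,f_0(\cdot,\mu)\rangle\,d\mu-\alpha\,\|A^Tp\|_{L^\infty_\mu}.
\end{equation}
It is not an integral functional, it can be infinite for $p\in L^2_\mu$, and it is discontinuous in $\mu$ even for smooth $p$. Moreover, minimizing sequences can move a vanishing mass at diverging speed, so that the limit flux is singular with respect to $\mu_t$ (see \cite{ARS} for continuity equations of this kind). To our knowledge, no earlier comparison principle covers \eqref{eq:Hintro} with a general drift and control matrix.
\par\medskip
We minimize $\int_0^Th\,dt+g$ with free final time, where $h$ is continuous, $\inf h>0$, and the exit cost $g\ge0$ is lower semicontinuous. For either constraint in \eqref{eq:sparse}, or both together, and with no rank condition, Theorem \ref{thm:main} gives the following.
\begin{itemize}
\item For continuous dynamics with linear growth, the relaxed value function $\Vb$ satisfies both viscosity inequalities and is the least supersolution. Its continuity is not assumed.
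\item For Lipschitz dynamics, every continuous subsolution lies below every lower semicontinuous supersolution which is bounded from below. Here $f_0$ may depend on $\mu$ if $U$ is bounded or $A$ is constant.
\item If moreover $g$ is finite and continuous, the value function $V$ of the original problem equals $\Vb$, is continuous, and is the unique viscosity solution bounded from below.
\end{itemize}
For compact $U$ we thus obtain continuity and uniqueness for the two problems of \cite{CMP}. Our framework differs from theirs in three respects. We use integral costs instead of their axiomatic ones. Continuity means narrow continuity on sets with bounded moments. Finally, since a gradient in $L^2_\mu$ cannot be paired with a singular flux, we use cylindrical test functions, and we treat the discontinuity of $\HH$ by semicontinuous envelopes, following Ishii \cite{Ishii}.
\par\medskip
We compare subsolutions and supersolutions separately with $\Vb$. From a supersolution we construct a relaxed trajectory by proximal aiming \cite{KS,CLSW} in finite-dimensional projections. For a subsolution we approximate relaxed trajectories by systems of finitely many agents which respect \eqref{eq:sparse} exactly, and follow these systems with an explicit cylindrical Lyapunov function. The approximation builds on mollification and superposition \cite{AGS,AC} and on the finite-agent approach of \cite{FLOS}. The time change used for the purely cumulative constraint is the graph completion of \cite{BR}, and the moment penalization is a containment function as in \cite{FK}.
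\par\medskip
Section \ref{sec:prelim} fixes the notation and Section \ref{sec:setting} states the problem and its relaxation. Section \ref{sec:DPP} contains compactness and dynamic programming, and Section \ref{sec:approx} the approximation result. The main theorem is proved in Section \ref{sec:HJB} and applied to the minimum time function in Section \ref{sec:mintime}. Section \ref{sec:example} gives an example, and Appendix \ref{sec:estimates} collects some estimates.

\section{Preliminaries and notation}\label{sec:prelim}

We refer to \cite{AGS} for measure theory and optimal transport. The letter $C$ denotes constants which may change from line to line.

{\small\begin{longtable}{ll}
$B(x,r)$&the open ball with centre $x$ and radius $r$;\\
$C_c$, $C^1_c$&continuous, resp.\ $C^1$, functions on $\R^d$ with compact support;\\
$\PP(\R^d)$&the Borel probability measures on $\R^d$, with the narrow topology;\\
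$\PP_r(\R^d)$, $W_r$&the measures with finite $r$-th moment, and the Wasserstein distance;\\
$\mathscr M(\R^d;\R^m)$&the finite $\R^m$-valued measures, with the weak$^*$ topology;\\
$|E|$&the total variation of $E\in\mathscr M(\R^d;\R^m)$;\\
$\law(\xi)$, $\E\,\xi$&the law and the expectation of a random vector $\xi$.
\end{longtable}}

The narrow topology is induced by the distance
\[\dd(\mu,\nu):=\min\big\{\E\min\{1,|\xi-\xi'|\}:\ \law(\xi)=\mu,\ \law(\xi')=\nu\big\}.\]
By Kantorovich duality,
\begin{equation}\label{eq:dual}
\dd(\mu,\nu)\le\sup\Big\{\int\varphi\,d(\mu-\nu):\ |\varphi|\le1,\ \mathrm{Lip}(\varphi)\le1\Big\}.
\end{equation}
Solutions of continuity equations are narrowly continuous curves in $\PP(\R^d)$, and the equations are tested against $C^1_c$. The next result is Theorem 3.4 in \cite{AC}.

\begin{theorem}[Superposition]\label{thm:SP}
Let $\partial_t\mu_t+\mathrm{div}(b_t\mu_t)=0$ on $[0,T]$, with $b$ Borel and $\int_0^T\!\int\frac{|b_t(x)|}{1+|x|}\,d\mu_t\,dt<+\infty$. Then there is a probability measure on $C([0,T];\R^d)$, concentrated on absolutely continuous solutions of $\dot\gamma_t=b_t(\gamma_t)$, under which $\law(\gamma_t)=\mu_t$ for all $t$.
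\end{theorem}

\section{Setting of the problem and its relaxation}\label{sec:setting}

\begin{definition}[Standing assumptions]\label{def:H}
The following hold throughout the paper.
\begin{enumerate}
\item[(H1)] $U\subseteq\R^m$ is closed and convex, and $0\in U$. The maps $f_0:\R^d\times\PP(\R^d)\to\R^d$ and $A:\R^d\to\R^{d\times m}$ are continuous, and $|f_0(x,\mu)|+|A(x)|\le C(1+|x|)$. We write $f(x,\mu,u):=f_0(x,\mu)+A(x)u$.
\item[(H2)] The \emph{weight} $\psi\in C^1(\R^d;[1,+\infty))$ tends to $+\infty$ at infinity, and
\[(1+|x|)|\nabla\psi(x)|\le C\psi(x),\qquad|\langle\nabla\psi(x),A(x)u\rangle|\le C(\psi(x)+|u|)\quad\text{for }u\in U.\]
\item[(H3)] $\alpha\in(0,+\infty]$, $\beta\in(0,+\infty)$ and $\kappa\in\{0,1\}$, with $\alpha<+\infty$ or $\kappa=1$.
\end{enumerate}
The cumulative constraint is active when $\kappa=1$. Set $\mm(\mu):=\log\int\psi\,d\mu\ge0$ and
\[X:=\{z=(\mu,\omega)\in\PP(\R^d)\times[0,\kappa\beta]:\ \mm(\mu)<+\infty\},\qquad X_R:=\{z\in X:\ \mm(\mu)\le R\}.\]
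The variable $\omega$ is the effort already spent. The function $\mm$ is narrowly lower semicontinuous (l.s.c.), and $X_R$ is compact for the distance $\dd(\mu,\mu')+|\omega-\omega'|$. A sequence \emph{converges in $X$} if it converges in some $X_R$. A function on $X$ is called continuous, or semicontinuous, if its restriction to each $X_R$ is so. We also assume:
\begin{enumerate}
\item[(H4)] $h:X\to[h_0,+\infty)$ is continuous, $h_0>0$, and $g:X\to[0,+\infty]$ is l.s.c.
\end{enumerate}
\end{definition}

\begin{remark}
Assumption (H2) does not restrict the dynamics, since $\psi=1+\log(1+|x|^2)$ always satisfies it. If $A$ is bounded one can take $\psi=(1+|x|^2)^{1/2}$ and work on $\PP_1(\R^d)$. If $U$ is bounded one can take $\psi=(1+|x|^2)^{r/2}$ and work on any $\PP_r(\R^d)$. In that case every $W_{r'}$-continuous function with $1\le r'<r$ is continuous in our sense.
\end{remark}

The following condition is assumed only where stated.
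\begin{enumerate}
\item[(L)] $A$ is Lipschitz and $|f_0(x,\mu)-f_0(y,\nu)|\le L(|x-y|+\dd(\mu,\nu))$. Moreover, $f_0$ does not depend on $\mu$, or $U$ is bounded, or $A$ is constant.
\end{enumerate}

\begin{definition}[Feasible trajectories]
A \emph{feasible trajectory} from $z_0\in X$ consists of $T\ge0$, a Borel map $u:[0,T]\times\R^d\to U$, a function $\theta\in L^1(0,T)$ and a curve $z_t=(\mu_t,\omega_t)$, such that \eqref{eq:CE} holds and
\[\int|u_t|\,d\mu_t\le\theta_t\le\alpha\ \text{ for a.e. }t,\qquad\omega_t=\omega_0+\kappa\int_0^t\theta_r\,dr\le\beta .\]
The \emph{value function} $V(z_0)$ is the infimum of $\int_0^Th(z_t)\,dt+g(z_T)$ over these trajectories.
\end{definition}

\begin{remark}\label{rem:CMP}
If $h$ and $g$ are nondecreasing in $\omega$, one may take $\theta_t=\int|u_t|\,d\mu_t$ without changing $V$. For compact $U$, the $L^\infty$ problem of \cite{CMP} corresponds to $\kappa=0$. Their $L^1$ problem, with such costs, corresponds to $\kappa=1$ and $\max_U|u|\le\alpha<+\infty$.
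\end{remark}

Let $\CC\subseteq\R\times\R^m$ be the closure of $\{(s,su):s>0,\ u\in U\}$. It is a closed convex cone containing $(1,0)$. If $(s,e)\in\CC$, then $(s,\ell e)\in\CC$ for $\ell\in[0,1]$, and $e/s\in U$ when $s>0$. A vector measure is \emph{$\CC$-valued} if its value on every Borel set lies in $\CC$. Since $\CC$ is a countable intersection of closed half-spaces through the origin, this amounts to the nonnegativity of countably many scalar measures. Hence the property is preserved by weak$^*$ limits, and it holds if and only if the density with respect to a dominating measure lies in $\CC$ almost everywhere. Set
\[D:=\{1\}\times[0,\alpha]\ \text{ if }\alpha<+\infty,\qquad D:=\{(s,\theta)\in[0,1]^2:\ s+\theta=1\}\ \text{ if }\alpha=+\infty.\]

\begin{definition}[Relaxed trajectories]
Let $\ZZ(\mu)$ be the set of triples $c=(s,\theta,E)$ such that $(s,\theta)\in D$, $E\in\mathscr M(\R^d;\R^m)$, $|E|(\R^d)\le\theta$, and $(s\mu,E)$ is $\CC$-valued. A \emph{relaxed trajectory} $\rho$ from $z_0\in X$ consists of $T\ge0$, a curve $z_t=(\mu_t,\omega_t)$ and a Borel family $c_t=(s_t,\theta_t,E_t)$, with $c_t\in\ZZ(\mu_t)$ for a.e. $t\in[0,T]$, such that
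\begin{equation}\label{eq:RCE}
\partial_t\mu_t+\mathrm{div}\big(s_tf_0(\cdot,\mu_t)\mu_t+AE_t\big)=0,\qquad\omega_t=\omega_0+\kappa\int_0^t\theta_r\,dr\le\beta.
\end{equation}
Its cost is $J(\rho):=\int_0^Ts_th(z_t)\,dt+g(z_T)$. The \emph{relaxed value function} $\Vb(z_0)$ is the infimum of $J$ over the relaxed trajectories from $z_0$.
\end{definition}

Here $s_t$ is the speed of physical time. By Lemma \ref{lem:moment}, every feasible or relaxed trajectory is a continuous curve in some $X_R$. Set $\varsigma(\theta):=1$ if $\alpha<+\infty$, and $\varsigma(\theta):=1/(1+\theta)$ otherwise. After the time change $t\mapsto\int_0^t\varsigma(\theta_r)^{-1}dr$, a feasible trajectory becomes a relaxed one with $c=\varsigma(\theta)(1,\theta,u\mu)$ and the same cost. Thus $\Vb\le V$. If $U$ is bounded and $\alpha<+\infty$, every relaxed trajectory is feasible, and $\Vb=V$.

For $p\in C_c(\R^d;\R^d)$, $q\in\R$ and $c=(s,\theta,E)\in\ZZ(\mu)$, we write
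\[\LL^c_\mu(p,q):=s\int\langle p,f_0(\cdot,\mu)\rangle\,d\mu+\int\langle A^Tp,dE\rangle+\kappa q\theta.\]

\section{Compactness and dynamic programming}\label{sec:DPP}

Fix a family $\{\varphi_i\}_{i\ge1}\subseteq C^1_c$ such that every function in $C^1_c$ is the $C^1$-limit of members of the family with supports in a common compact set. Define
\begin{align*}
\pi_k(z)&:=\Big(\omega,\int\varphi_1\,d\mu,\dots,\int\varphi_k\,d\mu\Big),\\
v_k(z,c)&:=\big(\kappa\theta,\LL^c_\mu(\nabla\varphi_1,0),\dots,\LL^c_\mu(\nabla\varphi_k,0)\big).
\end{align*}
There are constants $M_k\ge1$ with $|v_k(z,c)|\le M_k$ for all $z\in X$ and $c\in\ZZ(\mu)$. We need compactness for curves which solve \eqref{eq:RCE} only approximately.

\begin{lemma}[Compactness]\label{lem:compact}
Let $\bar z\in X$, let $\{T_n\}$ be bounded, and let $z^n:[0,T_n]\to X_R$ and $c^n$ be Borel, with $c^n_t\in\ZZ(\mu^n_t)$ for a.e. $t$. Assume that for every $k$
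\begin{equation}\label{eq:approxsol}
\lim_{n\to\infty}\ \sup_{t\le T_n}\Big|\pi_k(z^n_t)-\pi_k(\bar z)-\int_0^tv_k(z^n_r,c^n_r)\,dr\Big|=0.
\end{equation}
Then there is a relaxed trajectory from $\bar z$, defined on some $[0,T]$, such that along a subsequence $z^n_{T_n}\to z_T$ in $X_R$ and $\int_0^{T_n}s^n_th(z^n_t)\,dt\to\int_0^Ts_th(z_t)\,dt$.
\end{lemma}
\begin{proof}
We may assume $T_n\to T$. Beyond $T_n$, extend $z^n$ as a constant and $c^n$ by zero, so that all of them are defined on one compact interval $I$.

\emph{Step 1: the states.} By \eqref{eq:approxsol}, $\pi_k\circ z^n$ is at vanishing uniform distance from an $M_k$-Lipschitz function. The maps $\pi_k$ are continuous and separate points, and $X_R$ is compact. By the Arzel\`a-Ascoli theorem and a diagonal argument, a subsequence of $z^n$ converges uniformly to a continuous curve $z:I\to X_R$ with $z_0=\bar z$.

\emph{Step 2: the controls.} Along a further subsequence, $(s^n,\theta^n)\rightharpoonup^*(s,\theta)$ in $L^\infty(I)$, and $E^n_t\,dt$ converges weakly$^*$ to a measure $\boldsymbol E$ on $I\times\R^d$. The pair $(s_t,\theta_t)$ lies in the closed convex set $D$ for a.e. $t\le T$, and vanishes for a.e. $t>T$. By lower semicontinuity of the total variation, $\int\phi(t)\,d|\boldsymbol E|\le\int_I\phi(t)\theta_t\,dt$ for all continuous $\phi\ge0$. Hence $\boldsymbol E=E_t\,dt$ with $|E_t|(\R^d)\le\theta_t$. The measure $(s_t\mu_t,E_t)\,dt$ is a weak$^*$ limit of $\CC$-valued measures, so $c_t\in\ZZ(\mu_t)$ for a.e. $t\le T$.

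\emph{Step 3: the limit.} The integrands $v_k(z,c)$ and $sh(z)$ are bounded and linear in $c$, with coefficients which are uniformly continuous on $X_R$. We can therefore pass to the limit in \eqref{eq:approxsol} and in the running cost. The choice of $\{\varphi_i\}$ gives \eqref{eq:RCE}.
\end{proof}

\begin{proposition}[Existence of minimizers and dynamic programming]\label{prop:DPP}
The function $\Vb$ is l.s.c., and the infimum defining it is attained when finite. Along every relaxed trajectory,
\begin{equation}\label{eq:DPP}
\Vb(z_0)\le\int_0^ts_rh(z_r)\,dr+\Vb(z_t),\qquad0\le t\le T,
\end{equation}
with equality along optimal ones.
\end{proposition}
\begin{proof}
If $J(\rho)\le M$, then $\int_0^Ts_t\,dt\le M/h_0$. If $\alpha=+\infty$ we also have $\int_0^T\theta_t\,dt\le\beta$. So in all cases
\begin{equation}\label{eq:Tbound}
T\le M/h_0+\beta.
\end{equation}
Let $z^n_0\to z_0$ in $X$, and let $\rho^n$ start from $z^n_0$ and have costs converging to a finite limit. By \eqref{eq:Tbound} and Lemma \ref{lem:moment}, Lemma \ref{lem:compact} applies. Since $g$ is l.s.c., it yields $\rho$ from $z_0$ with $J(\rho)\le\lim J(\rho^n)$. This proves the first two assertions. The others follow because restrictions and concatenations of relaxed trajectories are relaxed trajectories.
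\end{proof}

\section{Approximation under the sparsity constraints}\label{sec:approx}

\begin{definition}[Simple trajectories]
A curve $z_t=(\mu_t,\omega_t)$ from $z_0\in X$ is a \emph{simple trajectory} if
\[\mu_t=\law(\gamma_t),\qquad\dot\gamma_t=f(\gamma_t,\mu_t,a_t),\qquad\omega_t=\omega_0+\kappa\int_0^t\theta_r\,dr\le\beta,\]
where, on each interval of a finite partition of $[0,T]$, $\theta_t$ is a finite constant and $a_t$ is a time-independent random vector taking finitely many values in $U$, with $\E|a_t|\le\theta_t\le\alpha$.
\end{definition}

A simple trajectory is feasible with $u_t(x)=\E[a_t\,|\,\gamma_t=x]$, by convexity of $U$ and Jensen's inequality.

\begin{proposition}[Approximation]\label{prop:approx}
Assume \textup{(L)}. Consider a relaxed trajectory on $[0,T]$ from $z_0$, and let $z^n_0\to z_0$ in $X$. Then there are simple trajectories $z^n$ on $[0,T_n]$, starting from $z^n_0$, such that
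\[z^n_{T_n}\to z_T\ \text{ in }X,\qquad\int_0^{T_n}h(z^n_t)\,dt\to\int_0^Ts_th(z_t)\,dt.\]
\end{proposition}
\begin{proof}
We may assume $T>0$.

\emph{Step 1: removing the singular flux.} Let $G_\eps$ be the Gaussian density with covariance $\eps^2\mathrm{Id}$. We identify $\mu^\eps_t:=\mu_t*G_\eps$ with its positive density, and note that $\dd(\mu^\eps_t,\mu_t)\le C\eps$. Set
\[u^\eps_t:=\frac{E_t*G_\eps}{\mu^\eps_t},\qquad b^\eps_t:=\frac{(s_tf_0(\cdot,\mu_t)\mu_t+AE_t)*G_\eps}{\mu^\eps_t},\qquad r^\eps_t:=b^\eps_t-s_tf_0(\cdot,\mu^\eps_t)-Au^\eps_t.\]
For a.e. $t$ we have $(s_t,u^\eps_t(x))\in\CC$ for all $x$, and $\int|u^\eps_t|\,d\mu^\eps_t\le\theta_t$. By (L),
\[\int|r^\eps_t|\,d\mu^\eps_t\le C\iint|x-y|\,G_\eps(x-y)\,dx\,d(s_t\mu_t+|E_t|)(y)+L\,\dd(\mu_t,\mu^\eps_t)\le C\eps.\]
In particular $\int\frac{|b^\eps_t|}{1+|x|}\,d\mu^\eps_t$ is bounded in $t$. By a cut-off and the growth condition in (H1), equation \eqref{eq:RCE} can be tested with $\varphi*G_\eps$ for $\varphi\in C^1_c$. This gives $\partial_t\mu^\eps_t+\mathrm{div}(b^\eps_t\mu^\eps_t)=0$. Theorem \ref{thm:SP} provides a random curve $\hat\gamma$ with $\law(\hat\gamma_t)=\mu^\eps_t$ and
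\[\dot{\hat\gamma}_t=s_tf_0(\hat\gamma_t,\mu^\eps_t)+A(\hat\gamma_t)a_t+r^\eps_t(\hat\gamma_t),\qquad a_t:=u^\eps_t(\hat\gamma_t).\]
Here $(s_t,a_t)\in\CC$ and $\E|a_t|\le\theta_t$.

\emph{Step 2: discretizing the control.} Let $\mathcal B_n$ be generated by the $n$-th dyadic partition of $[0,T]$. Let $\mathcal F_n$ be increasing finite $\sigma$-algebras which generate the Borel $\sigma$-algebra of the path space. Take the conditional expectation of $(s+\frac1n,\theta,a)$ with respect to $\mathcal B_n\otimes\mathcal F_n$, and call it $(s^n,\theta^n,a^n)$. The functions $s^n,\theta^n$ are deterministic and independent of $\eps$. By convexity,
\[s^n_t\ge\tfrac1n,\qquad(s^n_t,a^n_t)\in\CC,\qquad\E|a^n_t|\le\theta^n_t\le\alpha s^n_t,\qquad\int_0^T\theta^n_t\,dt=\int_0^T\theta_t\,dt.\]
By martingale convergence, $(s^n,\theta^n,a^n)\to(s,\theta,a)$ in $L^1$. Let $\ell_n$ be the largest number in $[0,1]$ with $\omega^n_0+\kappa\ell_n\int_0^T\theta_t\,dt\le\beta$. Since $\omega^n_0\to\omega_0$ and $\omega_T\le\beta$, we have $\ell_n\to1$.

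\emph{Step 3: restoring the dynamics.} Enlarging the probability space, choose $\xi_n$ with law $\mu^n_0$ and $\E\min\{1,|\xi_n-\hat\gamma_0|\}=\dd(\mu^n_0,\mu^\eps_0)$. By Lemma \ref{lem:stab} we can solve
\[\dot\gamma^n_t=s^n_tf_0(\gamma^n_t,\law(\gamma^n_t))+A(\gamma^n_t)\,\ell_na^n_t,\qquad\gamma^n_0=\xi_n.\]
The curve $\hat\gamma$ satisfies the same differential equation, up to a remainder bounded by
\[|r^\eps_t(\hat\gamma_t)|+C\big(1+\max_{[0,T]}|\hat\gamma|\big)\big(|s_t-s^n_t|+|a_t-\ell_na^n_t|\big).\]
For fixed $\eps$, the time integral of the second term tends to zero in probability. Lemma \ref{lem:stab} therefore gives
\[\lim_{\eps\to0}\ \limsup_{n\to\infty}\ \sup_{t\le T}\dd(\law(\gamma^n_t),\mu_t)=0.\]
Letting $\eps=\eps_n\to0$ slowly enough, the curves
\[\tilde z^n_t:=\Big(\law(\gamma^n_t),\ \omega^n_0+\kappa\ell_n\int_0^t\theta^n_r\,dr\Big)\]
converge uniformly to $z_t$. The time change $t\mapsto\int_0^ts^n_r\,dr$ turns $\tilde z^n$ into a simple trajectory $z^n$, with control $\ell_na^n/s^n$ and effort bound $\ell_n\theta^n/s^n$. By Lemma \ref{lem:moment} all these curves lie in one $X_R$. The endpoint of $z^n$ is $\tilde z^n_T$ and its running cost is $\int_0^Ts^n_th(\tilde z^n_t)\,dt$, so both converge as claimed.
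\end{proof}

\section{Hamilton-Jacobi-Bellman equation}\label{sec:HJB}

\subsection{Viscosity solutions and the main theorem}

\begin{definition}[Hamiltonians]
A pair $(u,\theta)$ is \emph{feasible at $\mu$} if $u:\R^d\to U$ is Borel, $\theta\in\R$, and $\int|u|\,d\mu\le\theta\le\alpha$. For $z\in X$, $p\in C_c(\R^d;\R^d)$ and $q\in\R$, set
\begin{align*}
\HH(z,p,q)&:=\inf_{(u,\theta)\text{ feasible at }\mu}\varsigma(\theta)\Big\{h(z)+\int\langle p(x),f(x,\mu,u(x))\rangle\,d\mu(x)+\kappa q\theta\Big\},\\
\HH_*(z,p,q)&:=\inf_{c\in\ZZ(\mu)}\big\{sh(z)+\LL^c_\mu(p,q)\big\}.
\end{align*}
A feasible pair is \emph{regular} if $u\in C_c(\R^d;U)$ and either $u\equiv0$ or $\int|u|\,d\mu<\theta$. Such a pair is feasible at all measures narrowly close to $\mu$.
\end{definition}

In the two cases of Remark \ref{rem:CMP}, $\HH$ is the Hamiltonian $\HH^\infty$ of \cite{CMP} and, for $q\ge0$, their $\HH^1$. For $U=\R^m$ and $\kappa=0$ it is \eqref{eq:Hintro}, while for $U=\R^m$ and $\alpha=+\infty$
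\[\HH(z,p,q)=\min\Big\{h(z)+\int\langle p,f_0(\cdot,\mu)\rangle\,d\mu,\ \ q-\|A^Tp\|_{L^\infty_\mu}\Big\}.\]
In the last two cases $\HH_*$ is obtained by replacing $\|A^Tp\|_{L^\infty_\mu}$ with $\max_{\R^d}|A^Tp|$.

\begin{lemma}[Envelopes]\label{lem:H}
\begin{enumerate}
\item[]
\item The infimum in $\HH_*$ is attained. If $z_n\to z$ in $X$, $q_n\to q$, and $p_n\to p$ uniformly with supports in a common compact set, then $\HH_*(z,p,q)\le\liminf\HH_*(z_n,p_n,q_n)$.
\item The infimum in $\HH$ can be restricted to regular pairs. Hence $\HH(\cdot,p,q)$ is upper semicontinuous.
\item $\HH_*(\cdot,p,q)$ is the l.s.c.\ envelope of $\HH(\cdot,p,q)$. If $U$ is bounded, $\HH_*=\HH$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Any sequence $c_n\in\ZZ(\mu_n)$ has a subsequence converging weakly$^*$ to some $c\in\ZZ(\mu)$, and the minimized expression converges along it.

(2) If $\theta=0$, take $u\equiv0$. Otherwise replace $u$ with $(1-\eps)u$, approximate it in $L^1_\mu$ by functions in $C_c$, and project these onto $U$. The projection is $1$-Lipschitz and fixes $0$.

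(3) Through $c=\varsigma(\theta)(1,\theta,u\mu)$, feasible pairs correspond exactly to the elements of $\ZZ(\mu)$ with $s>0$ and $|E|\ll\mu$. Thus $\HH_*\le\HH$. Let $c$ be a minimizer for $\HH_*(z,p,q)$. Restrict $E$ to the support of $p$, and take a convex combination with $(1,0,0)$. With an arbitrarily small change of the value, we get $s>0$ and $E$ compactly supported. If $U$ is bounded, then $|E|\ll\mu$ and we are done.

In general, let $\nu$ be a compactly supported probability measure with $|E|\ll\nu$, and set $\mu_\eps:=(1-\eps)\mu+\eps\nu$. Then $(s,\theta,(1-\eps)E)\in\ZZ(\mu_\eps)$ comes from a feasible pair. As $\eps\to0$ its value tends to that of $c$, while $\dd(\mu_\eps,\mu)\to0$ and $\mm(\mu_\eps)\to\mm(\mu)$. Together with (1), this proves the claim.
\end{proof}

A \emph{test function} has the form $\Phi(z)=F(\omega,\int\phi_1\,d\mu,\dots,\int\phi_k\,d\mu)$, with $F\in C^1(\R^{k+1})$ and $\phi_i\in C^1_c$. Its differential is $D\Phi(z):=(\sum_{i=1}^k\partial_iF\,\nabla\phi_i,\ \partial_0F)$. Along a relaxed trajectory,
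\begin{equation}\label{eq:chain}
\tfrac d{dt}\Phi(z_t)=\LL^{c_t}_{\mu_t}(D\Phi(z_t))\qquad\text{for a.e. }t.
\end{equation}

\begin{definition}[Viscosity sub/super-differentials]
Let $w:X\to(-\infty,+\infty]$ be finite at $\bar z=(\bar\mu,\bar\omega)$, and let $\delta\ge0$. The set $D^+_\delta w(\bar z)$ consists of the differentials $D\Phi(\bar z)$ of the test functions $\Phi$ such that $w-\Phi-\lambda\circ\mm$ has a local maximum at $\bar z$, for some nondecreasing $\lambda\in C^1(\R)$ with $\lambda'(\mm(\bar\mu))\le\delta$. The set $D^-_\delta w(\bar z)$ is defined in the same way, with a local minimum of $w-\Phi+\lambda\circ\mm$. Here ``local'' refers to a neighbourhood of $\bar z$ in some $X_R$ with $R>\mm(\bar\mu)$.
\end{definition}

Since the controller may stop at once and pay $g$, the HJB equation is
\begin{equation}\label{eq:HJB}
\min\big\{g(z)-w(z),\ \HH(z,Dw(z))\big\}=0.
\end{equation}

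\begin{definition}[Viscosity solutions]
A \emph{subsolution} of \eqref{eq:HJB} is a continuous $w:X\to\R$ such that $w\le g$ and, for some $C>0$ and all $z\in X$, $\delta\ge0$,
\begin{equation}\label{eq:sub}
\HH(z,p,q)\ge-C\delta\qquad\text{whenever }\omega<\beta\text{ and }(p,q)\in D^+_\delta w(z).
\end{equation}
A \emph{supersolution} is an l.s.c.\ function $w:X\to(-\infty,+\infty]$, bounded from below, such that for some $C>0$ and all $z\in X$, $\delta\ge0$,
\begin{equation}\label{eq:super}
\HH_*(z,p,q)\le C\delta\qquad\text{whenever }w(z)<g(z)\text{ and }(p,q)\in D^-_\delta w(z).
\end{equation}
A \emph{viscosity solution} is a function which is both.
\end{definition}

No boundary values are prescribed at $\omega=\beta$, where the budget is exhausted. There only \eqref{eq:super} is imposed on the differentials, as in Soner's treatment of state constraints \cite{Soner}.

\begin{theorem}[HJB]\label{thm:main}
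Assume \textup{(H1)--(H4)}.
\begin{enumerate}
\item $\Vb$ is the least supersolution of \eqref{eq:HJB}. Moreover, $\Vb\le g$ and $\Vb$ satisfies \eqref{eq:sub}, whether or not it is continuous.
\item If \textup{(L)} holds, then $w_1\le\Vb\le w_2$ for every subsolution $w_1$ and every supersolution $w_2$.
\item If \textup{(L)} holds and $g$ is finite and continuous, then $V=\Vb$. This function is continuous and is the unique viscosity solution of \eqref{eq:HJB}.
\end{enumerate}
\end{theorem}

The proof occupies the rest of the section.

\subsection{The inequalities for the value function}

\begin{proposition}\label{prop:exist}
$\Vb$ is a supersolution, $\Vb\le g$, and $\Vb$ satisfies \eqref{eq:sub}.
\end{proposition}
\begin{proof}
Taking $T=0$ gives $0\le\Vb\le g$, and $\Vb$ is l.s.c.\ by Proposition \ref{prop:DPP}.

\emph{Claim 1: $\Vb$ satisfies \eqref{eq:sub}.} Let $\bar\omega<\beta$, and let $\Phi,\lambda$ define an element $(p,q)$ of $D^+_\delta\Vb(\bar z)$. Let $(u,\theta)$ be regular at $\bar\mu$. By Lemma \ref{lem:peano} there is a solution $\mu_t$ of \eqref{eq:CE} from $\bar\mu$ with $u_t=u$. With $\omega_t=\bar\omega+\kappa\theta t$, it is feasible for small times. By \eqref{eq:DPP}, maximality and Lemma \ref{lem:moment},
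\[0\le\int_0^th(z_r)\,dr+\Vb(z_t)-\Vb(\bar z)\le\int_0^th(z_r)\,dr+\Phi(z_t)-\Phi(\bar z)+C_0\delta(1+\theta)t+o(t).\]
Dividing by $t$ and letting $t\to0^+$, we obtain
\[h(\bar z)+\int\langle p,f(x,\bar\mu,u(x))\rangle\,d\bar\mu+\kappa q\theta\ge-C_0(1+\theta)\delta.\]
The product $\varsigma(\theta)(1+\theta)$ is bounded for $0\le\theta\le\alpha$, so Lemma \ref{lem:H}(2) gives the claim.

\emph{Claim 2: $\Vb$ satisfies \eqref{eq:super}.} Let $\Vb(\bar z)<g(\bar z)$, and let $\Phi,\lambda$ define an element of $D^-_\delta\Vb(\bar z)$. An optimal relaxed trajectory from $\bar z$ exists and has $T>0$. By \eqref{eq:chain}, equality in \eqref{eq:DPP}, minimality and Lemma \ref{lem:moment},
\[\int_0^t\big[s_rh(z_r)+\LL^{c_r}_{\mu_r}(D\Phi(z_r))\big]dr\le\lambda(\mm(\mu_t))-\lambda(\mm(\bar\mu))\le C\delta t+o(t).\]
The integrand is at least $\HH_*(z_r,D\Phi(z_r))$. We divide by $t$ and use Lemma \ref{lem:H}(1).
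\end{proof}

\subsection{Supersolutions}

\begin{proposition}\label{prop:super}
Every supersolution $w$ satisfies $w\ge\Vb$.
\end{proposition}
\begin{proof}
Let $w\ge-B$ and $w(\bar z)<+\infty$, and let $C_w$ be the constant in \eqref{eq:super}. Take $\delta>0$ small and $n\ge h_0$ large, so that $\eps_n:=C_w\delta+1/n\le h_0/2$. The function $W:=w+B+\delta\mm$ is nonnegative and l.s.c., and each of its sublevel sets is a compact subset of some $X_R$. Hence the minimum
\[Q_n(y):=\min_{z\in X}\big\{W(z)+n|\pi_n(z)-y|^2\big\},\qquad y\in\R^{n+1},\]
is attained and finite. Set $\tau:=(nM_n)^{-2}$.

\emph{Step 1: the scheme.} Let $y_0:=\pi_n(\bar z)$. Given $y_j$, choose a minimizer $z_j=(\mu_j,\omega_j)$ for $Q_n(y_j)$. If $w(z_j)\ge g(z_j)$, stop. Otherwise apply \eqref{eq:super} with $\Phi=-n|\pi_n(\cdot)-y_j|^2$ and $\lambda(r)=\delta r$. We find $c_j=(s_j,\theta_j,E_j)\in\ZZ(\mu_j)$ such that
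\[s_jh(z_j)+2n\langle y_j-\pi_n(z_j),v_n(z_j,c_j)\rangle\le C_w\delta.\]
Set $y_{j+1}:=y_j+\tau v_n(z_j,c_j)$. Using $z_j$ as a competitor for $Q_n(y_{j+1})$, and $n\tau M_n^2=1/n$, we get $Q_n(y_{j+1})\le Q_n(y_j)-\tau s_jh(z_j)+\tau\eps_n$. Thus, as long as $y_j$ is defined,
\begin{equation}\label{eq:descent}
Q_n(y_j)+\tau\sum_{i<j}s_ih(z_i)\le W(\bar z)+j\tau\eps_n.
\end{equation}

\emph{Step 2: the scheme stops.} If $\alpha<+\infty$, all $s_i$ equal $1$. If $\alpha=+\infty$, then $\kappa=1$ and $s_i=1-\theta_i$. In this case the first coordinate of $y_j$ is $\bar\omega+\tau\sum_{i<j}\theta_i$, so that
\[\tau\sum_{i<j}\theta_i\le\beta+|y_j-\pi_n(z_j)|\le\beta+1+Q_n(y_j)/n.\]
In both cases the left-hand side of \eqref{eq:descent} is at least $h_0(j\tau-\beta-1)$. Therefore
\[j\tau\le T^*:=2\big(W(\bar z)/h_0+\beta+1\big),\]
and the scheme stops at an index $j_n$ with $T_n:=j_n\tau\le T^*$.

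\emph{Step 3: the limit.} By \eqref{eq:descent}, for all $j\le j_n$,
\[\delta\mm(\mu_j)+n|\pi_n(z_j)-y_j|^2\le W(\bar z)+h_0T^*/2.\]
Set $z^n_t:=z_j$ and $c^n_t:=c_j$ for $t\in[j\tau,(j+1)\tau)$, $j<j_n$, and $z^n_{T_n}:=z_{j_n}$. For fixed $\delta$, these curves lie in one $X_R$. They satisfy \eqref{eq:approxsol}, because for $n\ge k$ the supremum there is at most $\max_j|\pi_n(z_j)-y_j|+\tau M_n$. Since $g(z_{j_n})\le w(z_{j_n})\le Q_n(y_{j_n})-B$, estimate \eqref{eq:descent} gives
\[\int_0^{T_n}s^n_th(z^n_t)\,dt+g(z^n_{T_n})\le w(\bar z)+\delta\mm(\bar\mu)+T^*\eps_n.\]
By Lemma \ref{lem:compact}, $\Vb(\bar z)\le w(\bar z)+\delta\mm(\bar\mu)+T^*C_w\delta$. As $\delta\to0$ the number $T^*$ stays bounded, and the claim follows.
\end{proof}

\subsection{Subsolutions}

Condition \eqref{eq:sub} involves only feedback controls, and a Lipschitz feedback can neither split an atom nor create a singular flux. We therefore work first along systems of finitely many agents, which move by feedback between collisions.

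\begin{lemma}[Finitely many agents]\label{lem:agents}
Assume \textup{(L)} and let $w$ be a subsolution. Let $\sigma_1,\dots,\sigma_N>0$ have sum $1$, and let $u_i\in U$ and $\theta\in\R$ satisfy $\sum_i\sigma_i|u_i|\le\theta\le\alpha$. Suppose that $z_t=(\mu_t,\omega_t)\in X$ for $t\in[0,T]$, where
\[\mu_t=\sum_i\sigma_i\delta_{x_i(t)},\qquad\dot x_i=f(x_i,\mu_t,u_i),\qquad\omega_t=\omega_0+\kappa\theta t.\]
Then
\begin{equation}\label{eq:mono}
w(z_0)\le\int_0^Th(z_t)\,dt+w(z_T).
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: reductions.} The agents solve a globally Lipschitz system in $\R^{dN}$. Both sides of \eqref{eq:mono} are therefore continuous in $x_i(0)$, $u_i$, $\theta$ and $\omega_0$. Replacing $(\omega_0,\theta,u_i)$ with $((1-\eps)\omega_0,(1-\eps)\theta,(1-\eps)^2u_i)$, we may assume that $\omega_T<\beta$, and that either all $u_i$ vanish or $\sum_i\sigma_i|u_i|<\theta$.

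Let $S_t$ be the flow of the system, and let $i\ne j$. The map $(t,y)\mapsto S_{-t}y$ from $[0,T]\times\{y\in\R^{dN}:y_i=y_j\}$ to $\R^{dN}$ is proper and locally Lipschitz. Its domain has dimension $1+d(N-1)\le dN$. By the area formula, almost every point has finitely many preimages. Thus, for almost every initial configuration, the agents collide only finitely many times in $[0,T]$, and we may assume that this is the case.

Inequality \eqref{eq:mono} is additive in time and $t\mapsto w(z_t)$ is continuous. So it suffices to prove it on compact intervals without collisions. After a further subdivision, we may assume that there are $r\in(0,1)$ and functions $\chi_i\in C^1_c$ with disjoint supports, such that $0\le\chi_i\le1$ and $\chi_i=1$ on $B(x_i(t),r)$ for all $t\in[0,T]$. Set $u(x):=\sum_i\chi_i(x)u_i\in U$. Then $(u,\theta)$ is regular at every $\mu_t$.

\emph{Step 2: a cylindrical Lyapunov function.} Define
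\begin{align*}
\zeta_t(x)&:=1-\sum_i\chi_i(x)\big(1-|x-x_i(t)|^2\big),\\
\Lambda(t,z)&:=\int\zeta_t\,d\mu+\sum_i\Big(\int\chi_i\,d\mu-\sigma_i\Big)^2+(\omega-\omega_t)^2.
\end{align*}
We have $\zeta_t(x)=|x-x_i(t)|^2$ on $B(x_i(t),r)$, and $\zeta_t\ge r^2$ outside these balls. Each $\Lambda(t,\cdot)$ is a nonnegative test function vanishing at $z_t$. If $|\varphi|\le1$ and $\mathrm{Lip}(\varphi)\le1$, then $|\varphi-\sum_i\varphi(x_i(t))\chi_i|\le\frac2r\sqrt{\zeta_t}$. Hence, by \eqref{eq:dual},
\begin{equation}\label{eq:coercive}
\dd(\mu,\mu_t)^2+|\omega-\omega_t|^2\le C\Lambda(t,z).
\end{equation}
We claim that there is $C_1$ such that, for all $t$ and $z$, with $(p,q)=D\Lambda(t,\cdot)(z)$,
\begin{equation}\label{eq:lyap}
\partial_t\Lambda(t,z)+\int\langle p,f(x,\mu,u(x))\rangle\,d\mu+\kappa q\theta\le C_1\Lambda(t,z).
\end{equation}
The two contributions of $(\omega-\omega_t)^2$ cancel, so the left-hand side is the integral with respect to $\mu$ of
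\[\partial_t\zeta_t(x)+\Big\langle\nabla\zeta_t(x)+2\sum_i\Big(\int\chi_i\,d\mu-\sigma_i\Big)\nabla\chi_i(x),\ f(x,\mu,u(x))\Big\rangle.\]
This function is uniformly bounded, so outside the balls it is at most $C\zeta_t$. On $B(x_i(t),r)$ it equals
\[2\big\langle x-x_i(t),\,f(x,\mu,u_i)-f(x_i(t),\mu_t,u_i)\big\rangle\le C\big(\zeta_t(x)+\dd(\mu,\mu_t)^2\big).\]
Now \eqref{eq:lyap} follows from \eqref{eq:coercive}.

\emph{Step 3: penalization.} Fix $R>\max_t\mm(\mu_t)$. Choose a nondecreasing $\lambda\in C^1(\R)$ which vanishes exactly on $(-\infty,R]$ and satisfies $\max_{X_{R'}}w-\lambda(R')\to-\infty$ as $R'\to+\infty$. Then each superlevel set of $w-\lambda\circ\mm$ is a compact subset of some $X_{R'}$. Set $\Phi_k:=ke^{-C_1t}\Lambda$ and
\[P_k(t):=\max_{z\in X}\big\{w(z)-\lambda(\mm(\mu))-\Phi_k(t,z)\big\}\ge w(z_t),\]
and let $z^k_t=(\mu^k_t,\omega^k_t)$ be a maximizer. All the points $z^k_t$ lie in one $X_{R'}$, and $\Lambda(t,z^k_t)\le C/k$. By \eqref{eq:coercive}, $z^k_t\to z_t$ uniformly in $t$. Since $w$ is continuous,
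\[0\le\lambda(\mm(\mu^k_t))+\Phi_k(t,z^k_t)\le w(z^k_t)-w(z_t)\to0\quad\text{uniformly in }t.\]
It follows that $P_k(t)\to w(z_t)$ and that $\eps_k:=\sup_t\lambda'(\mm(\mu^k_t))\to0$.

For large $k$ and all $t$, we have $\omega^k_t<\beta$, and $(u,\theta)$ is feasible at $\mu^k_t$. We apply \eqref{eq:sub} at $z^k_t$ with the test function $\Phi_k(t,\cdot)$, and combine it with \eqref{eq:lyap}. This gives
\[-\partial_t\Phi_k(t,z^k_t)\ge-h(z^k_t)-C\eps_k/\varsigma(\theta).\]
The function $P_k$ is Lipschitz, because $\Lambda$ and $\partial_t\Lambda$ are bounded. At each interior point of differentiability, $P_k'(t)=-\partial_t\Phi_k(t,z^k_t)$. Hence $P_k'(t)\ge-h(z_t)-o(1)$ for a.e. $t$, with $o(1)$ uniform in $t$. Integrating and letting $k\to\infty$, we obtain \eqref{eq:mono}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Item (1) is given by Propositions \ref{prop:exist} and \ref{prop:super}.

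(2) Let $w_1$ be a subsolution and $\rho$ a relaxed trajectory from $z_0$. Choose finitely supported measures $\mu^n_0$ such that $z^n_0:=(\mu^n_0,\omega_0)\to z_0$ in $X$. For instance, move the mass outside $B(0,n)$ to the origin and discretize the rest finely. Let $z^n$ be the simple trajectories of Proposition \ref{prop:approx}. The initial position and the control take finitely many values, and hence so does the random curve defining $z^n$. Lemma \ref{lem:agents} applies on each interval of the partition, and yields
\[w_1(z^n_0)\le\int_0^{T_n}h(z^n_t)\,dt+w_1(z^n_{T_n}).\]
Since $w_1$ is continuous and $w_1\le g$, in the limit we get $w_1(z_0)\le J(\rho)$. Thus $w_1\le\Vb$, while $\Vb\le w_2$ by (1).

(3) Let $z^n_0\to z_0$ in $X$, and apply Proposition \ref{prop:approx} to an optimal relaxed trajectory from $z_0$. Since $g$ is continuous and $\Vb$ is l.s.c.,
\[\limsup_nV(z^n_0)\le\Vb(z_0)\le\liminf_n\Vb(z^n_0)\le\liminf_nV(z^n_0).\]
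Hence $V=\Vb$ is continuous. It is a viscosity solution by (1), and the only one by (2).
\end{proof}

\section{A special case: the minimum time function}\label{sec:mintime}

Let $S\subseteq X$ be narrowly closed in $X$. Take $h\equiv1$, $g=0$ on $S$, and $g=+\infty$ elsewhere. Then $\Vb$ is the relaxed minimum time needed to reach $S$. It is the ordinary minimum time $V$ if $U$ is bounded and $\alpha<+\infty$. It can be discontinuous or infinite, so we use the notion of \cite{BCD}, also adopted in \cite{AK}. An \emph{envelope solution} of \eqref{eq:HJB} is a supersolution which is the pointwise supremum of a family of subsolutions.

\begin{corollary}\label{cor:env}
Assume \textup{(H1)--(H4)} and \textup{(L)}, and let $g$ be narrowly l.s.c.\ on $X$. Then $\Vb$ is the unique envelope solution of \eqref{eq:HJB}. In particular, this characterizes the relaxed minimum time function without any controllability assumption.
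\end{corollary}
\begin{proof}
By Theorem \ref{thm:main}(2), every envelope solution equals $\Vb$. Conversely, the continuous functions
\[g_k(z):=\min\Big\{k,\ \inf_{z'\in X}\big[g(z')+k\,\dd(\mu,\mu')+k|\omega-\omega'|\big]\Big\}\]
increase to $g$. The corresponding value functions $V_k$ are subsolutions of \eqref{eq:HJB}, by Theorem \ref{thm:main}(3) and $g_k\le g$. In particular $V_k\le\Vb$.

Suppose that $M:=\sup_kV_k(z_0)<+\infty$, and let $\rho^k$ be an optimal relaxed trajectory for $V_k(z_0)$. By \eqref{eq:Tbound} and Lemmas \ref{lem:moment} and \ref{lem:compact}, a subsequence has a limit $\rho$. Since $g_l\le g_k$ for $k\ge l$, the cost of $\rho$ with exit cost $g_l$ is at most $M$. Letting $l\to\infty$ gives $\Vb(z_0)\le M$. Hence $\Vb=\sup_kV_k$.
\end{proof}

\section{An example with singular optimal flux}\label{sec:example}

Singular fluxes are needed for the existence of minimizers even under the assumptions of Theorem \ref{thm:main}(3). Let $d=m=1$, $U=\R$, $f(x,\mu,u)=u$, $\alpha=1$, $\kappa=0$, and
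\[h(\mu)=1+\int\min\{1,|x|,|x-1|\}\,d\mu,\qquad g(\mu)=2\int\min\{1,|x-1|\}\,d\mu.\]
Thus a population is to be moved from $0$ to $1$, and intermediate positions are costly.

The curve $\mu_t=(1-t)\delta_0+t\delta_1$, $t\in[0,1]$, with $E_t$ the Lebesgue measure on $[0,1]$, is a relaxed trajectory of cost $1$. Conversely, test \eqref{eq:RCE} with mollifications of $\min\{1,|x-1|\}$. This shows that every relaxed trajectory from $\delta_0$ has $g(\mu_T)\ge2(1-T)$, so its cost is at least $T+2\max\{1-T,0\}\ge1$. By Theorem \ref{thm:main}(3), $V(\delta_0)=\Vb(\delta_0)=1$.

Cost $1$ forces $T=1$, $\mu_1=\delta_1$ and $\mu_t(\{0,1\})=1$ for all $t$. Take $\varphi\in C^1_c$ with $\varphi(0)\ne\varphi(1)$ and $\varphi'(0)=\varphi'(1)=0$. Along a feasible trajectory concentrated on $\{0,1\}$, the integral $\int\varphi\,d\mu_t$ is constant. Hence no feasible trajectory is optimal.

\appendix
\section{Basic estimates}\label{sec:estimates}

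\begin{lemma}[Moments]\label{lem:moment}
There is $C_0$ such that along every relaxed trajectory
\[|\mm(\mu_t)-\mm(\mu_0)|\le C_0\int_0^t(s_r+\theta_r)\,dr.\]
The same holds along feasible trajectories, with $s\equiv1$.
\end{lemma}
\begin{proof}
By (H1) and (H2), $|\langle\nabla\psi(x),sf_0(x,\mu)+A(x)e\rangle|\le C_0(s\psi(x)+|e|)$ when $e=su$ with $s>0$ and $u\in U$. By continuity, this holds for all $(s,e)\in\CC$. Let $\eta\in C^1([0,+\infty))$ be concave and nondecreasing, with $\eta(r)=r$ on $[0,1]$ and $\eta$ constant on $[3,+\infty)$. For $R\ge1$ set $\psi_R:=R\eta(\psi/R)\ge1$. This function is constant outside a compact set. Since $0\le\eta'\le1$ and $r\eta'(r)\le\eta(r)$, it satisfies the same inequality as $\psi$. Therefore
\[\Big|\frac d{dt}\int\psi_R\,d\mu_t\Big|\le C_0\Big(s_t\int\psi_R\,d\mu_t+\theta_t\Big)\le C_0(s_t+\theta_t)\int\psi_R\,d\mu_t.\]
We integrate the logarithmic derivative and let $R\to\infty$, noting that $\psi_R\uparrow\psi$. For feasible trajectories take $E_t=u_t\mu_t$.
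\end{proof}

\begin{lemma}[Continuous feedbacks]\label{lem:peano}
If $u\in C_c(\R^d;U)$ and $\mm(\bar\mu)<+\infty$, then \eqref{eq:CE} with $u_t=u$ has a solution on $[0,1]$ starting from $\bar\mu$.
\end{lemma}
\begin{proof}
The field $b(x,\mu):=f(x,\mu,u(x))$ is continuous and has linear growth. Set $\mu_0:=\bar\mu$, and let $\mu_{j+1}$ be the image of $\mu_j$ under $x\mapsto x+\tau b(x,\mu_j)$. For small $\tau$, (H2) gives $\psi(x+\tau b(x,\mu_j))\le e^{C\tau}\psi(x)$. So $\mm(\mu_j)$ is bounded, uniformly in $\tau$, for $j\tau\le1$. For each $\varphi\in C^1_c$ we have, uniformly in $j$,
\[\int\varphi\,d(\mu_{j+1}-\mu_j)=\tau\int\langle\nabla\varphi,b(\cdot,\mu_j)\rangle\,d\mu_j+o(\tau).\]
As in Step 1 of the proof of Lemma \ref{lem:compact}, the piecewise constant interpolations converge uniformly along a sequence $\tau\to0$. The limit is a solution, by continuity of $b$.
\end{proof}

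\begin{lemma}[Stability]\label{lem:stab}
Assume \textup{(L)}. Let $s\in L^\infty(0,T)$ be deterministic and let $a$ be a measurable process, with $(s_t,a_t)\in\CC$ and $\int_0^T(s_t+\E|a_t|)\,dt\le M$. For every random initial datum, the equation
\[\dot\gamma_t=s_tf_0(\gamma_t,\law(\gamma_t))+A(\gamma_t)a_t\]
has a solution $\gamma$. Let $\hat\gamma$ solve the same equation with an additional term $r_t$ on the right-hand side, and set $e:=|\gamma_0-\hat\gamma_0|+\int_0^T|r_t|\,dt$. Then
\[\sup_{t\le T}\dd(\law(\gamma_t),\law(\hat\gamma_t))\le\varpi\big(\E\min\{1,e\}\big),\]
where $\varpi(0^+)=\varpi(0)=0$ and $\varpi$ depends only on $M$, $f_0$, $A$ and $U$.
\end{lemma}
\begin{proof}
Let $\Delta_t:=\dd(\law(\gamma_t),\law(\hat\gamma_t))$. Set $L_0:=0$ if $f_0$ is independent of $\mu$, and $L_0:=L$ otherwise. Gronwall's lemma, applied to each path, gives
\[|\gamma_t-\hat\gamma_t|\le K\Big(e+L_0\int_0^ts_{t'}\Delta_{t'}\,dt'\Big),\qquad K:=\exp\Big(LM+\mathrm{Lip}(A)\int_0^T|a_t|\,dt\Big).\]
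Suppose first that $L_0=0$. Since $\E\log K\le CM$, Markov's inequality gives, for every $N>1$,
\[\Delta_t\le N\,\E\min\{1,e\}+\frac{CM}{\log N},\]
and we take the infimum over $N$. In this case existence is Carath\'eodory's theorem.

Otherwise $A$ is constant, or $U$ is bounded and then $|a_t|\le Cs_t$. In both cases $K$ is at most a deterministic constant $K_M$. Hence
\[\Delta_t\le K_M\,\E\min\{1,e\}+K_ML\int_0^ts_{t'}\Delta_{t'}\,dt',\]
and Gronwall's lemma concludes. The same estimate shows that the Picard iteration on the curve of laws converges, which gives existence.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ARS} S. Almi, R. Rossi, G. Savar\'e, \emph{The superposition principle for the continuity equation with singular flux}, arXiv:2506.15333.

\bibitem{AC} L. Ambrosio, G. Crippa, \emph{Continuity equations and ODE flows with non-smooth velocity}, Proc. Roy. Soc. Edinburgh Sect. A \textbf{144} (2014), 1191--1244.

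\bibitem{AGS} L. Ambrosio, N. Gigli, G. Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed., Birkh\"auser, 2008.

\bibitem{AK} Y. Averboukh, E. Kolpakova, \emph{Time-optimal problem in the space of probability measures}, arXiv:2502.20871.

\bibitem{BCD} M. Bardi, I. Capuzzo-Dolcetta, \emph{Optimal Control and Viscosity Solutions of Hamilton-Jacobi-Bellman Equations}, Birkh\"auser, 1997.

\bibitem{BL} C. Bertucci, P.-L. Lions, \emph{Non-linear Stegall's lemma and general Hamilton-Jacobi-Bellman equations on Wasserstein spaces}, arXiv:2606.31297.

\bibitem{BR} A. Bressan, F. Rampazzo, \emph{On differential systems with vector-valued impulsive controls}, Boll. Un. Mat. Ital. B (7) \textbf{2} (1988), 641--656.

\bibitem{CFPT} M. Caponigro, M. Fornasier, B. Piccoli, E. Tr\'elat, \emph{Sparse stabilization and control of alignment models}, Math. Models Methods Appl. Sci. \textbf{25} (2015), 521--564.

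\bibitem{CMP} G. Cavagnari, A. Marigonda, B. Piccoli, \emph{Generalized dynamic programming principle and sparse mean-field control problems}, arXiv:1806.06119.

\bibitem{CLSW} F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, P. R. Wolenski, \emph{Nonsmooth Analysis and Control Theory}, Springer, 1998.

\bibitem{CGKPR} A. Cosso, F. Gozzi, I. Kharroubi, H. Pham, M. Rosestolato, \emph{Master Bellman equation in the Wasserstein space: uniqueness of viscosity solutions}, arXiv:2107.10535.

\bibitem{DH} R. Denkert, U. Horst, \emph{Extended mean-field control problems with multi-dimensional singular controls}, arXiv:2308.04378.

\bibitem{FK} J. Feng, T. G. Kurtz, \emph{Large Deviations for Stochastic Processes}, American Mathematical Society, 2006.

\bibitem{FLOS} M. Fornasier, S. Lisini, C. Orrieri, G. Savar\'e, \emph{Mean-field optimal control as Gamma-limit of finite agent controls}, arXiv:1803.04689.

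\bibitem{Ishii} H. Ishii, \emph{Hamilton-Jacobi equations with discontinuous Hamiltonians on arbitrary open sets}, Bull. Fac. Sci. Engrg. Chuo Univ. \textbf{28} (1985), 33--77.

\bibitem{JMQ} C. Jimenez, A. Marigonda, M. Quincampoix, \emph{Optimal control of multiagent systems in the Wasserstein space}, Calc. Var. Partial Differential Equations \textbf{59} (2020), article 58.

\bibitem{KS} N. N. Krasovskii, A. I. Subbotin, \emph{Game-Theoretical Control Problems}, Springer, 1988.

\bibitem{MQ} A. Marigonda, M. Quincampoix, \emph{Mayer control problem with probabilistic uncertainty on initial positions}, J. Differential Equations \textbf{264} (2018), 3212--3252.

\bibitem{Soner} H. M. Soner, \emph{Optimal control with state-space constraint I}, SIAM J. Control Optim. \textbf{24} (1986), 552--561.

\end{thebibliography}

\end{document}
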